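\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Summable Residuals and Finite Length of Restarted Accelerated Proximal ADMM for Capped-$\ell_1$ Penalized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

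\begin{document}
\maketitle

\begin{abstract}
We study the restarted accelerated proximal ADMM (RA-pADMM) of Tao, Wu and Bian, which minimizes a convex Lipschitz loss plus a capped-$\ell_1$ penalty over a box. Its objective value gap and Karush--Kuhn--Tucker residual are known to be $O(k^{-1})$ for the Halpern variant and $o(k^{-1})$ for the fast Krasnosel'ski\u{\i}--Mann variant. Under the same assumptions, we prove that in the latter variant both errors are dominated by a nonincreasing summable sequence and that the iterates have finite length. This description is exact: every nonincreasing summable sequence is a lower bound for both errors on some instance. The residuals of the Halpern variant are in general not summable, but resetting its anchor makes them so. For semialgebraic losses, the rates improve to $O(k^{-q})$ with $q>1$. For piecewise linear-quadratic losses, they become $O(k^{-\alpha/2})$, where $\alpha>2$ is the momentum parameter, and linear with anchor resets. The key step is a finite length theorem for the fast Krasnosel'ski\u{\i}--Mann iteration of any nonexpansive mapping of a Euclidean space that has a fixed point.
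\end{abstract}

\noindent\textbf{Keywords} capped-$\ell_1$ penalty $\cdot$ proximal ADMM $\cdot$ fast Krasnosel'ski\u{\i}--Mann iteration $\cdot$ Halpern iteration $\cdot$ finite length

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C30 $\cdot$ 65K05 $\cdot$ 47H09

\section{Introduction}\label{sec:intro}

This paper is concerned with the cardinality penalized problem
\begin{equation}\label{l0}
 \min_{x\in X}\; f(Ax)+\lambda\norm{x}_0
\end{equation}
and its capped-$\ell_1$ relaxation
\begin{equation}\label{model}
 \min_{x\in X}\; F(x):=f(Ax)+\lambda\Phi(x),\qquad
 \Phi(x):=\sum_{i=1}^n\min\{|x_i|/\nu,1\}.
\end{equation}
Here $A\in\R^{m\times n}$, $\lambda,\nu>0$, $X=\prod_{i=1}^n[l_i,u_i]\ne\varnothing$, and the loss $f$ is convex and Lipschitz continuous but need not be smooth. Bian and Chen \cite{BC} showed that, for small $\nu$, the two problems share their global minimizers and the lifted stationary points of \eqref{model} are $\nu$-strong local minimizers of \eqref{l0}.

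We ask how fast a splitting method approaches such a point. The smoothing proximal gradient method of \cite{BC} has objective rate $o(k^{-q})$ for each $q<1/2$. Tao, Wu and Bian \cite{TWB} wrote $F$ as a minimum of convex branches and represented the proximal alternating direction method of multipliers (pADMM) on each branch by a nonexpansive mapping. Following the work of Sun et al.\ \cite{SYZZ} on convex problems, they accelerated this mapping by the Halpern iteration \cite{Halpern,Lieder} or the fast Krasnosel'ski\u{\i}--Mann (fast KM) iteration \cite{BN}. Their main result \cite[Theorem~3.1]{TWB} states that the resulting algorithm, RA-pADMM, converges to a lifted stationary point, and that the objective value gap and the Karush--Kuhn--Tucker (KKT) residual are $O(k^{-1})$ and $o(k^{-1})$ for the two variants, respectively. Rates of the same order are obtained in \cite{BTW} for structured cardinality penalties.

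These rates are inherited from the theory of nonexpansive mappings. In a Hilbert space, the fixed-point residuals $r_k$ of the fast KM iteration satisfy $\norm{r_k}=o(k^{-1})$ and $\sum_k k\norm{r_k}^2<\infty$ \cite{BN}. The rate $o(k^{-1})$ also holds for more general parameters \cite{BCF} and for a second-order Halpern-type method \cite{ZZZ}, and the order $k^{-1}$ is optimal among bounds that are uniform in the dimension \cite{PR}. Under error bounds, restarted Halpern schemes converge linearly \cite{LY,LCYW}. Without an error bound, the known estimates allow errors of size $1/(k\log k)$. They leave open whether the errors are summable and whether the iterates travel a finite distance. Finite length is not automatic for accelerated methods: Ryu \cite{Ryu} constructed a convergent Nesterov flow of infinite length.

Finite length is usually derived from the Kurdyka--\L{}ojasiewicz inequality, which a general convex loss need not satisfy. For gradient curves of convex functions, it follows instead from self-contractedness \cite{MP,DDDL}. The pADMM mapping, however, is not a gradient step, and the iteration has momentum. We show that the fast KM iterates at the times $2^j$ are self-contracted up to errors that depend only on the two times being compared. Sampling more sparsely makes these errors small enough to be absorbed. Our contributions are as follows.
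\begin{itemize}
\item For every nonexpansive mapping of $\R^N$ with a fixed point, we prove that the fast KM iteration has summable residuals and finite length. The same holds for the Halpern iteration if the anchor is reset whenever the residual is halved. To our knowledge, both statements are new.

\item Under exactly the assumptions of \cite{TWB}, we prove that the sum $\mathcal R_k$ of the KKT residual and the objective value gap satisfies
\[
 \sum_{k=0}^\infty\sup_{j\ge k}\mathcal R_j<\infty
\]
for the unmodified fast KM variant of RA-pADMM and for the Halpern variant with anchor resets (Theorem~\ref{thm:main}). This is strictly stronger than $\mathcal R_k=o(k^{-1})$. We also derive rates under H\"older error bounds. In particular, the fast KM variant with parameter $\alpha>2$ has rate $O(k^{-\alpha/2})$ for the $\ell_1$ and hinge losses used in \cite{TWB}.

\item We show that summability is the best possible conclusion for the fast KM variant, already for $n=1$ and $m=2$ (Theorem~\ref{thm:lower}). We also show that the exponent $\alpha/2$ is exact and that the anchor resets cannot be omitted.
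\end{itemize}

Section~\ref{sec:prelim} recalls the branchwise pADMM and proves two geometric lemmas. Section~\ref{sec:alg} states the algorithm and establishes the convergence results. Section~\ref{sec:sharp} contains the lower bounds, and Section~\ref{sec:concl} gives concluding remarks.

\section{Branchwise pADMM and almost self-contracted sequences}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\delta_X$ for the indicator function of $X$, $\Fix T$ for the fixed-point set of $T$, and $(t)_+:=\max\{t,0\}$. The letter $C$ denotes positive constants that do not depend on the iteration index and may change from line to line.

Let $\theta_1(t)=0$, $\theta_2(t)=t/\nu-1$ and $\theta_3(t)=-t/\nu-1$. For a branch $d\in\D:=\{1,2,3\}^n$, define the convex functions
\[
 \Phi^d(x):=\frac{\norm{x}_1}{\nu}-\sum_{i=1}^n\theta_{d_i}(x_i),\qquad
 g_d:=\lambda\Phi^d+\delta_X,\qquad F_d:=f\circ A+\lambda\Phi^d.
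\]
Then $F=\min_{d\in\D}F_d$. Put $\D^x:=\{d\in\D:F_d(x)=F(x)\}$, and define $d^x\in\D^x$ by $d^x_i=1,2,3$ when $|x_i|<\nu$, $x_i\ge\nu$, $x_i\le-\nu$, respectively. The map $Z_\nu$ replaces each component of modulus less than $\nu$ by zero, and $\mathcal G_\nu:=\{x\in X:Z_\nu(x)=x\}$.

\begin{definition}[\cite{BC}]
A point $x\in X$ is a \emph{lifted stationary point} of \eqref{model} if $0\in A^\top\partial f(Ax)+\partial g_d(x)$ for some $d\in\D^x$. A \emph{$\nu$-strong local minimizer} of \eqref{l0} is a local minimizer that lies in $\mathcal G_\nu$.
\end{definition}

We work throughout under the three assumptions of \cite{TWB}.

\begin{assumption}\label{a1}
The loss $f:\R^m\to\R$ is convex and $L_f$-Lipschitz continuous.
\end{assumption}

\begin{assumption}\label{a2}
We have $\nu L_f\norm{A}<\lambda$, and every nonzero endpoint $l_i$ or $u_i$ has modulus greater than $\nu$.
\end{assumption}

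\begin{assumption}\label{a3}
Each $F_d$ attains its minimum over $X$.
\end{assumption}

Fix $\sigma>0$, $\rho\in(0,2)$ and $\eta>\norm{A}^2/\min\{1,2-\rho\}^2$, and set $\tau:=1/(\sigma\eta)$. One pADMM step on the branch $d$, with input $w=(x,p)\in\R^n\times\R^m$, computes
\begin{equation}\label{padmm}
\begin{aligned}
 \bar y&=\prox_{f/\sigma}(Ax+p/\sigma),&\qquad \xi&=p+\sigma(Ax-\bar y),\\
 \bar x&=\prox_{\tau g_d}(x-\tau A^\top\xi),& \bar p&=p+\sigma(A\bar x-\bar y).
\end{aligned}
\end{equation}
Given the formula for $\xi$, the first equation is equivalent to $\xi\in\partial f(\bar y)$. Define
\[
 S_d(w):=(\bar x,\bar p),\qquad T_d:=I+\rho(S_d-I),\qquad
 \norm{w}_H^2:=\tau^{-1}\norm{x}^2+\sigma^{-1}\norm{p}^2,
\]
and the KKT residual
\[
 \E_d(w):=\dist\bigl(0,\partial g_d(\bar x)+A^\top\bar p\bigr)
 +\dist\bigl(\bar p,\partial f(\bar y)\bigr)+\norm{A\bar x-\bar y}.
\]
The following facts are taken from \cite{TWB}; see Proposition~2.1, Lemma~2.2, inequality~(30) and the proof of Theorem~3.1 there.

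\begin{lemma}[\cite{TWB}]\label{lem:known}
There are $\varsigma,C_1>0$, depending only on $\sigma,\rho,\eta$ and $\norm{A}$, such that the following statements hold for each $d\in\D$.
\begin{enumerate}
\item[(a)] The set $\Fix T_d=\Fix S_d$ equals $\{(x,p):-A^\top p\in\partial g_d(x),\ p\in\partial f(Ax)\}$ and is nonempty.
\item[(b)] The mapping $S_d$ is nonexpansive in $\norm{\cdot}_H$, and for all $w,w'$,
\[
 \norm{T_dw-T_dw'}_H^2\le\norm{w-w'}_H^2-\varsigma\norm{(I-T_d)w-(I-T_d)w'}_H^2.
\]
\item[(c)] For every $w$ and every $(x^*,p^*)\in\Fix T_d$, we have $\E_d(w)\le C_1\norm{w-T_dw}_H$ and
\[
 0\le F_d(\bar x)-F_d(x^*)\le\bigl[(1+\norm{A})\norm{\bar x-x^*}+2L_f\bigr]\E_d(w).
\]
\end{enumerate}
\end{lemma}

We turn to the geometric tools. With zero errors, the next lemma is the length bound for self-contracted curves \cite{MP,DDDL}. Its proof adapts the finite net argument of Daniilidis, Deville and Durand-Cartagena \cite{DDD}. To allow arbitrary additive errors, we discount the support function of the tail by the accumulated error.

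\begin{lemma}\label{lem:geo}
Let $z_0,\dots,z_J\in\R^N$ lie in a ball of radius $D$, and let $\epsilon_0,\dots,\epsilon_{J-1}\ge0$ satisfy
\[
 \norm{z_{j+1}-z_\ell}\le\norm{z_j-z_\ell}+\epsilon_j,\qquad 0\le j<\ell\le J.
\]
Then, with $\Gamma_N:=(4N+5)^{N+2}$,
\[
 \sum_{j<J}\norm{z_{j+1}-z_j}\le\Gamma_N\Bigl(D+\sum_{j<J}\epsilon_j\Bigr).
\]
\end{lemma}

\begin{proof}
We may center the ball at the origin. Put $a:=1/(2N+2)\le1/4$ and $E_j:=\sum_{i<j}\epsilon_i$. Let $\mathcal N$ be an $a$-net of the unit sphere with at most $(1+2/a)^N=(4N+5)^N$ elements.

Fix $j<J$. Let $\mathcal I$ be the set of $\ell>j$ with $E_\ell-E_j<a\norm{z_\ell-z_j}$. For $\ell\in\mathcal I$, write $z_\ell-z_j=s_\ell v_\ell$ with $s_\ell>0$ and $\norm{v_\ell}=1$. If $\ell<\ell'$ belong to $\mathcal I$, the hypothesis telescopes to
\[
 \norm{s_\ell v_\ell-s_{\ell'}v_{\ell'}}=\norm{z_\ell-z_{\ell'}}\le s_{\ell'}+E_\ell-E_j\le s_{\ell'}+as_\ell.
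\]
Squaring gives $\ip{v_\ell}{v_{\ell'}}\ge-a$.

Suppose that $\mathcal I\ne\varnothing$, and let $v$ be the point of least norm in the convex hull of $\{v_\ell:\ell\in\mathcal I\}$. By Carath\'eodory's theorem, $v$ is a convex combination of at most $N+1$ of these vectors, so $\norm{v}^2\ge1/(N+1)-a=a$. Hence $\ip{v/\norm{v}}{v_\ell}\ge\norm{v}\ge2a$ for $\ell\in\mathcal I$. Choose $y_j\in\mathcal N$ within distance $a$ of $-v/\norm{v}$, so that $\ip{y_j}{v_\ell}\le-a$ for $\ell\in\mathcal I$. If $\mathcal I=\varnothing$, choose any $y_j\in\mathcal N$. In both cases,
\begin{equation}\label{direction}
 \ip{y_j}{z_\ell-z_j}-\frac2a(E_\ell-E_j)\le-a\norm{z_\ell-z_j}
 \le-\frac a2\bigl(\norm{z_{j+1}-z_j}-\epsilon_j\bigr),\qquad \ell>j.
\end{equation}
For $\ell\notin\mathcal I$, the first inequality holds because its left-hand side is at most $-\norm{z_\ell-z_j}$. The second inequality follows from $\norm{z_{j+1}-z_j}\le2\norm{z_\ell-z_j}+\epsilon_j$.

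Define $\psi_j(y):=\max_{j\le\ell\le J}\{\ip{y}{z_\ell}-2E_\ell/a\}$, which is nonincreasing in $j$. By \eqref{direction},
\[
 \frac a2\bigl(\norm{z_{j+1}-z_j}-\epsilon_j\bigr)\le\psi_j(y_j)-\psi_{j+1}(y_j)
 \le\sum_{y\in\mathcal N}\bigl(\psi_j(y)-\psi_{j+1}(y)\bigr).
\]
Summing over $j$ and using $\psi_0(y)-\psi_J(y)\le2D+2E_J/a$ proves the lemma.
\end{proof}

In our application the errors are not known to be summable, since they are the very quantities to be estimated. The next lemma removes this circularity.

\begin{lemma}\label{lem:block}
Let $\{z_j\}_{j\ge0}\subset\R^N$ lie in a ball of radius $D$, let $0\le h_j\le D$, and let $\kappa_0>0$. Suppose that
\begin{equation}\label{asc}
 \norm{z_j-z_\ell}^2+\kappa_0^2\sum_{t=i+1}^jh_t^2\le\bigl(\norm{z_i-z_\ell}+h_i+h_j\bigr)^2,
 \qquad 0\le i<j\le\ell.
\end{equation}
Then $\sum_{j\ge0}h_j\le3MD$, where $M:=\lceil(8\Gamma_N/\kappa_0)^2\rceil$.
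\end{lemma}

\begin{proof}
Fix $J\ge1$ and put $\Sigma:=\sum_{t<(J+1)M}h_t$. There is $i_0\in\{0,\dots,M-1\}$ such that the indices $i_j:=i_0+jM$ satisfy $\sum_{j=0}^Jh_{i_j}\le\Sigma/M$. Set $\epsilon_j:=h_{i_j}+h_{i_{j+1}}$, so that $\sum_{j<J}\epsilon_j\le2\Sigma/M$. By \eqref{asc}, Lemma~\ref{lem:geo} applies to $z_{i_0},\dots,z_{i_J}$ with these errors. Moreover, \eqref{asc} with $\ell=j$ and the Cauchy--Schwarz inequality give
\[
 \sum_{t=i_0+1}^{i_J}h_t
 \le\frac{\sqrt M}{\kappa_0}\sum_{j<J}\bigl(\norm{z_{i_{j+1}}-z_{i_j}}+\epsilon_j\bigr)
 \le\frac{\sqrt M\,\Gamma_N}{\kappa_0}\Bigl(D+\frac{4\Sigma}{M}\Bigr)
 \le\frac{MD}{8}+\frac\Sigma2.
\]
The left-hand side omits $M$ terms of $\Sigma$, each at most $D$. Thus $\Sigma\le9MD/4$ for every $J$.
\end{proof}

\section{Restarted acceleration of pADMM}\label{sec:alg}

In this section, we describe the algorithm, analyze its acceleration schemes for a general nonexpansive mapping, and then apply the results to problem~\eqref{model}.

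\subsection{Restarted accelerated pADMM}

Given a mapping $T$, a point $w_0$ and $\alpha\ge2$, put $\beta:=\alpha/2$, $\widehat w_0:=w_0$, $\widehat w_{k+1}:=Tw_k$ and
\begin{equation}\label{fkm}
 w_{k+1}=w_k+\frac{\beta}{k+\alpha}(\widehat w_{k+1}-w_k)+\frac{k}{k+\alpha}(\widehat w_{k+1}-\widehat w_k).
\end{equation}
We distinguish three schemes.
\begin{description}
\item[(FKM)] The fast KM iteration is \eqref{fkm} with $\alpha>2$.
\item[(H)] The Halpern iteration is \eqref{fkm} with $\alpha=2$.
\item[(HR)] The Halpern iteration with anchor resets runs in cycles, with $k_0:=0$. Cycle $j$ starts (H) afresh from $w_{k_j}$ and ends at the first index $k=k_{j+1}>k_j$ for which $\norm{w_k-Tw_k}\le\frac12\norm{w_{k_j}-Tw_{k_j}}$.
\end{description}
With (FKM) or (H), Algorithm~\ref{alg} is the RA-pADMM algorithm of \cite{TWB}, run without a stopping test. The rule in (HR) is an adaptive restart of the type used by Lu and Yang \cite{LY} for linear programming. It requires no additional evaluation of $T$.

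\begin{algorithm}[ht]
\caption{RA-pADMM \cite{TWB}, with optional anchor resets}\label{alg}
\textbf{Initialization.} Choose $w^0=(x^0,p^0)\in X\times\R^m$, $0<\delta<\lambda-\nu L_f\norm{A}$, and one of the three schemes. Set $\bar x^{-1}=x^0$.

\smallskip
\textbf{Phase I.} For $j=0,1,\dots$, compute $\bar w^j=S_d(w^j)$ with $d=d^{\bar x^{j-1}}$. If $\bar x^j\in\mathcal G_\nu$, set $w^{0,0}=\bar w^j$ and enter Phase~II with $s=0$. Otherwise set $w^{j+1}=\frac1{j+2}w^0+\frac{j+1}{j+2}\bar w^j$.

\smallskip
\textbf{Phase II, epoch $s$.} Set $d=d^{x^{s,0}}$ and $V^s=F(x^{s,0})$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $\bar w^{s,k}=S_d(w^{s,k})$ and $\widetilde x=Z_\nu(\bar x^{s,k})$.
\item If $d^{\widetilde x}\ne d$ and $F(\widetilde x)\le V^s-\delta$, start epoch $s+1$ from $w^{s+1,0}=(\widetilde x,\bar p^{s,k})$.
\item Otherwise let $w^{s,k+1}$ be the next iterate of the chosen scheme for $T_d$, with initial point $w^{s,0}$ and norm $\norm{\cdot}_H$.
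\end{enumerate}
\end{algorithm}

\subsection{Convergence analysis}

Up to and including Proposition~\ref{prop:eb}, $T:\R^N\to\R^N$ is any nonexpansive mapping with $\Fix T\ne\varnothing$. Let $z^*$ be the fixed point nearest to $w_0$, and put $R:=\norm{w_0-z^*}$. For the iteration \eqref{fkm}, define
\[
 r_k:=w_k-\widehat w_{k+1},\quad b_k:=w_k-\widehat w_k,\quad
 c_k:=\widehat w_{k+1}-\widehat w_k,\quad v_{k+1}:=w_{k+1}-w_k.
\]
Then $b_0=0$ and $r_k=b_k-c_k=b_{k+1}-v_{k+1}$. Hence \eqref{fkm} gives
\begin{equation}\label{rec}
\begin{aligned}
 (k+\alpha)v_{k+1}&=kc_k-\beta r_k=(k+\beta)c_k-\beta b_k,\\
 (k+\alpha)b_{k+1}&=kb_k+\beta r_k=(k+\beta)b_k-\beta c_k.
\end{aligned}
\end{equation}
Put $a_k:=w_k+kb_k/(\alpha-1)$ and $\vartheta:=(\beta-1)/(\alpha-1)\in[0,1/2)$. Since $(\alpha-1)(a_{k+1}-a_k)=(k+\alpha)b_{k+1}-(\alpha-1)r_k-kb_k$, we obtain
\begin{equation}\label{anchor}
 a_{k+1}=a_k-\vartheta r_k.
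\end{equation}
For $\alpha=2$, this says that $w_k+kb_k=w_0$, which is the usual form $w_k=\frac1{k+1}w_0+\frac k{k+1}Tw_{k-1}$ of the Halpern iteration. For $\alpha>2$, the point $a_k$ acts as a moving anchor.

\begin{lemma}\label{lem:mono}
Let $\alpha\ge2$ and $G_k:=\norm{b_k}^2-\norm{c_k}^2$. Then
\begin{equation}\label{G}
 G_{k+1}=\frac{k}{k+\alpha}G_k+\norm{v_{k+1}}^2-\norm{c_{k+1}}^2,\qquad k\ge0.
\end{equation}
Moreover, $\norm{b_1}=\norm{r_0}/2$, and for $k\ge1$,
\[
 \norm{c_k}\le\norm{v_k}\le\norm{b_k},\qquad \norm{b_{k+1}}\le\norm{b_k},\qquad \norm{r_{k-1}}\le2\norm{b_k}.
\]
\end{lemma}

\begin{proof}
By \eqref{rec}, $b_{k+1}+v_{k+1}=\frac{k}{k+\alpha}(b_k+c_k)$. Taking the inner product with $b_{k+1}-v_{k+1}=b_k-c_k$ gives $\norm{b_{k+1}}^2-\norm{v_{k+1}}^2=\frac{k}{k+\alpha}G_k$, which is \eqref{G}. Nonexpansiveness gives $\norm{c_{k+1}}\le\norm{v_{k+1}}$. The factor $k/(k+\alpha)$ vanishes at $k=0$, so induction yields $G_k\ge0$ and $\norm{v_k}\le\norm{b_k}$ for $k\ge1$. The remaining claims follow from \eqref{rec} and $r_{k-1}=b_k-v_k$.
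\end{proof}

The next lemma uses a quadratic energy of the kind employed in \cite{BN,BCF}. What matters here is that the reference point $z$ need not be a fixed point, so that it can be a later iterate. For $\alpha>2$, set
\[
 \chi:=\bigl(\beta(\alpha-1)\bigr)^{-1/2}<1,\qquad \mu:=\vartheta\chi^2,\qquad
 U_k(z):=\bigl(\norm{a_k-z}^2+\mu k^2\norm{b_k}^2\bigr)^{1/2}.
\]

\begin{lemma}\label{lem:energy}
Let $\alpha>2$. For all $z\in\R^N$ and $k\ge0$,
\begin{gather}
 \bigl|U_k(z)-\norm{w_k-z}\bigr|\le\chi k\norm{b_k},\qquad \sqrt\vartheta\,\norm{w_k-z}\le U_k(z),\label{compare}\\
 U_{k+1}(z)^2+(\alpha-2)\chi^2(k+1)\norm{b_{k+1}}^2\le\bigl(U_k(z)+\norm{z-Tz}\bigr)^2.\label{energy}
\end{gather}
\end{lemma}

\begin{proof}
The number $U_k(z)$ is the norm of $(w_k-z,0)+k\bigl(b_k/(\alpha-1),\sqrt\mu\,b_k\bigr)\in\R^{2N}$, and $(\alpha-1)^{-2}+\mu=\chi^2$. This proves the first part of \eqref{compare}. The second part follows from $\norm{w_k-z}\le\norm{a_k-z}+k\norm{b_k}/(\alpha-1)$ and the Cauchy--Schwarz inequality, because $1+\mu^{-1}(\alpha-1)^{-2}=1/\vartheta$.

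Using \eqref{anchor} and $1-\vartheta=\beta/(\alpha-1)$, we find
\[
 \norm{a_{k+1}-z}^2-\norm{a_k-z}^2
 =\vartheta\bigl(\norm{Tw_k-z}^2-\norm{w_k-z}^2\bigr)
 -\mu\bigl(2\beta k\ip{r_k}{b_k}+\beta^2\norm{r_k}^2\bigr).
\]
By \eqref{rec}, the last bracket equals $(k+\alpha)^2\norm{b_{k+1}}^2-k^2\norm{b_k}^2$. Therefore
\[
 U_{k+1}(z)^2+\mu(\alpha-1)(2k+\alpha+1)\norm{b_{k+1}}^2
 =U_k(z)^2+\vartheta\bigl(\norm{Tw_k-z}^2-\norm{w_k-z}^2\bigr).
\]
The coefficient on the left is at least $2\mu(\alpha-1)(k+1)=(\alpha-2)\chi^2(k+1)$. With $\epsilon:=\norm{z-Tz}$, nonexpansiveness gives $\norm{Tw_k-z}\le\norm{w_k-z}+\epsilon$. By \eqref{compare}, the last term on the right is thus at most $2\epsilon U_k(z)+\epsilon^2$, which proves \eqref{energy}.
\end{proof}

To chain inequalities of this form, we use the following implication for nonnegative numbers:
\begin{equation}\label{shift}
 P^2+Q\le Y^2\quad\Longrightarrow\quad (P+\epsilon)^2+Q\le(Y+\epsilon)^2.
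\end{equation}

\begin{proposition}\label{prop:length}
Let $\{w_k\}$ be generated by \textup{(FKM)} or \textup{(HR)}. There is a nonincreasing sequence $\{e_k\}$ such that
\[
 \max\{\norm{w_k-Tw_k},\norm{w_{k+1}-w_k}\}\le e_k,\qquad \sum_{k=0}^\infty e_k\le C_{\alpha,N}R,
\]
where $C_{\alpha,N}$ depends only on $\alpha$ and $N$. In particular, $\{w_k\}$ has finite length and converges to some $w^*\in\Fix T$.
\end{proposition}

\begin{proof}
\emph{The scheme \textup{(FKM)}.} By Lemma~\ref{lem:mono}, $e_k:=2\norm{b_{k+1}}$ is a nonincreasing majorant of both quantities. Taking $z=z^*$ in \eqref{energy} gives $U_k(z^*)\le R$, and hence
\[
 \norm{w_k-z^*}\le R/\sqrt\vartheta,\qquad k\norm{b_k}\le R/\sqrt\mu.
\]
Let $1\le i<j\le\ell$ and take $z=w_\ell$. Then $\norm{z-Tz}\le2\norm{b_j}$ by Lemma~\ref{lem:mono}. Chaining \eqref{energy} by means of \eqref{shift}, we obtain
\[
 U_j(w_\ell)^2+(\alpha-2)\chi^2\sum_{k=i+1}^jk\norm{b_k}^2\le\bigl(U_i(w_\ell)+2j\norm{b_j}\bigr)^2.
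\]
By \eqref{compare} and \eqref{shift}, it follows that
\[
 \norm{w_j-w_\ell}^2+(\alpha-2)\chi^2\sum_{k=i+1}^jk\norm{b_k}^2
 \le\bigl(\norm{w_i-w_\ell}+i\norm{b_i}+3j\norm{b_j}\bigr)^2.
\]
Put $z_t:=w_{2^t}$ and $h_t:=3\cdot2^t\norm{b_{2^t}}$. Since $\norm{b_k}$ is nonincreasing, $\sum_{2^{t-1}<k\le2^t}k\norm{b_k}^2\ge h_t^2/36$ for $t\ge1$. Thus Lemma~\ref{lem:block} applies with $\kappa_0=\chi\sqrt{\alpha-2}/6$ and $D=3R/\sqrt\mu$. It yields
\[
 \sum_{k\ge0}e_k\le2\sum_{t\ge0}2^t\norm{b_{2^t}}\le2MD.
\]

\emph{The scheme \textup{(HR)}.} Put $z_j:=w_{k_j}$ and $\varrho_j:=\norm{z_j-Tz_j}$, so that $\varrho_{j+1}\le\varrho_j/2$. Applying Lemma~\ref{lem:mono} in each cycle shows that $e_k:=\varrho_j$, $k_j\le k<k_{j+1}$, is a nonincreasing majorant.

Fix a cycle $j$, write $y_t:=w_{k_j+t}$, and let $b_t$ refer to this cycle. Suppose that $t\ge1$ and that the cycle has not ended before step $t$. Then $\norm{b_t}\ge\norm{y_{t-1}-Ty_{t-1}}/2\ge\varrho_j/4$. Since $(t+1)y_t=z_j+tTy_{t-1}$ and $(t+1)b_t=z_j-Ty_{t-1}$, every $z\in\R^N$ satisfies
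\[
 (t+1)\norm{y_t-z}^2=\norm{z_j-z}^2+t\norm{Ty_{t-1}-z}^2-t(t+1)\norm{b_t}^2.
\]
Using $\norm{Ty_{t-1}-z}\le\norm{y_{t-1}-z}+\norm{z-Tz}$ and \eqref{shift}, we obtain by induction on $t$ that
\begin{equation}\label{cycle}
 \norm{y_t-z}^2+\frac{t(t+2)}{48}\varrho_j^2\le\bigl(\norm{z_j-z}+t\norm{z-Tz}\bigr)^2.
\end{equation}
Taking $z\in\Fix T$ shows that each cycle is finite; if $\varrho_j=0$, it has one step. It also gives $\norm{z_j-z^*}\le R$ and
\begin{equation}\label{cyclelength}
 \Lambda_j:=(k_{j+1}-k_j)\varrho_j\le7\dist(z_j,\Fix T)\le7R.
\end{equation}
Set $h_0:=0$ and $h_j:=k_j\varrho_{j-1}$ for $j\ge1$. Then $\Lambda_j\le h_{j+1}\le h_j/2+\Lambda_j$. Hence $h_j\le14R$ and $h_{j+1}^2\le h_j^2/2+2\Lambda_j^2$, so that
\[
 \sum_{t=i+1}^jh_t^2\le h_i^2+4\sum_{t=i}^{j-1}\Lambda_t^2.
\]
For $i<j\le\ell$, we chain \eqref{cycle} over the cycles $i,\dots,j-1$ with $z=z_\ell$. Since $(k_j-k_i)\varrho_\ell\le h_j$, this gives
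\[
 \norm{z_j-z_\ell}^2+\frac1{48}\sum_{t=i}^{j-1}\Lambda_t^2\le\bigl(\norm{z_i-z_\ell}+h_j\bigr)^2.
\]
The last two displays imply \eqref{asc} with $\kappa_0=1/14$. Lemma~\ref{lem:block} with $D=14R$ now bounds $\sum_ke_k=\sum_j\Lambda_j\le\sum_jh_j$.
\end{proof}

We next consider the local error bound
\begin{equation}\label{eb}
 \dist(w,\Fix T)\le\kappa\norm{w-Tw}^\gamma\quad\text{for all $w$ near $w^*$},
\end{equation}
where $\kappa>0$ and $\gamma\in(0,1]$. Define
\[
 \phi_k:=\begin{cases}
 k^{-\alpha/2},&\alpha(1-\gamma)<2,\\
 (k^{-1}\log k)^{\alpha/2},&\alpha(1-\gamma)=2,\\
 k^{-1/(1-\gamma)},&\alpha(1-\gamma)>2.
 \end{cases}
\]
A similar competition between damping and growth is known for the Nesterov flow \cite{ADR}. Part~(b) below is the standard restart argument (cf.\ \cite{PR,LY,LCYW}) and is included for completeness.

\begin{proposition}\label{prop:eb}
Suppose that \eqref{eb} holds.
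\begin{enumerate}
\item[(a)] For \textup{(FKM)}, both $\norm{b_k}$ and $\norm{w_k-Tw_k}$ are $O(\phi_k)$.
\item[(b)] For \textup{(HR)}, $\norm{w_k-Tw_k}$ is $O(k^{-1/(1-\gamma)})$ if $\gamma<1$, and tends to zero R-linearly if $\gamma=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $U_k:=\min_{z\in\Fix T}U_k(z)\le R$. For $k\ge1$, Lemmas~\ref{lem:mono} and~\ref{lem:energy} give $\norm{r_k}\le2\norm{b_k}\le CU_k/k$ and
\[
 U_{k-1}^2\ge U_k^2+\frac{\alpha-2}{k}\bigl(\chi k\norm{b_k}\bigr)^2,\qquad
 \chi k\norm{b_k}\ge U_k-\dist(w_k,\Fix T).
\]
It suffices to show that $U_k/k=O(\phi_k)$, and we may assume that every $U_k$ is positive. By \eqref{eb}, for large $k$ we have $\dist(w_k,\Fix T)\le\epsilon_kU_k$, where $\epsilon_k:=Ck^{-\gamma}U_k^{\gamma-1}$. Hence
\[
 U_{k-1}^2\ge U_k^2\Bigl(1+\frac{\alpha-2}{k}(1-\epsilon_k)_+^2\Bigr).
\]
For $q\in(0,1]$ and $t\ge0$, we have $(1+t)^{q/2}\ge1+qt/2-t^2$ and $1-2t\le(1-t)_+^2\le1$. Therefore
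\begin{equation}\label{power}
 U_{k-1}^q\ge U_k^q\Bigl(1+\frac{q(\beta-1)}{k}-\frac{C\epsilon_k}{k}-\frac{C}{k^2}\Bigr).
\end{equation}
If $\gamma=1$, then $\epsilon_k=C/k$, and \eqref{power} with $q=1$ gives $U_k=O(k^{1-\beta})$. If $\gamma<1$, take $q=1-\gamma$. Then $U_k^q\epsilon_k=Ck^{-\gamma}$, and so
\[
 \Bigl(1+\frac{q(\beta-1)}{k}\Bigr)U_k^q\le U_{k-1}^q+Ck^{-1-\gamma}.
\]
Multiply by $\prod_{1\le j<k}(1+q(\beta-1)/j)=\Theta(k^{q(\beta-1)})$ and sum. The result is
\[
 (k^{\beta-1}U_k)^q\le C\sum_{j=1}^kj^{q\beta-2}.
\]
The cases $q\beta<1$, $q\beta=1$ and $q\beta>1$ give the three values of $\phi_k$.

(b) We may assume that every $\varrho_j$ is positive. By \eqref{cyclelength} and \eqref{eb}, $k_{j+1}-k_j\le7\kappa\varrho_j^{\gamma-1}$ for large $j$. If $\gamma=1$, the residual is thus halved within a bounded number of steps. If $\gamma<1$, summing a geometric series gives $k_{j+1}\le C\varrho_j^{\gamma-1}$, so $e_k=O(k^{-1/(1-\gamma)})$.
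\end{proof}

We return to Algorithm~\ref{alg}. By Lemma~\ref{lem:known}, the preceding results apply to $T_d$ on the Euclidean space $(\R^{n+m},\norm{\cdot}_H)$. For (FKM) and (H), the next lemma is proved in \cite[Section~3.2]{TWB}. We check that the argument given there also covers (HR).

\begin{lemma}\label{lem:branch}
For each of the three schemes, Algorithm~\ref{alg} has a final epoch $\bar s$, with branch $\bar d$. The sequences $\{w^{\bar s,k}\}$ and $\{\bar w^{\bar s,k}\}$ converge to a common point $w^*=(x^*,p^*)\in\Fix T_{\bar d}$, and $x_i^{\bar s,k}=\bar x_i^{\bar s,k}=0$ whenever $\bar d_i=1$. Moreover, $d^{\bar x^{\bar s,k}}=\bar d$ for all large $k$, and $\bar d\in\D^{x^*}$.
\end{lemma}

\begin{proof}
Consider (HR). Phase~I does not depend on the scheme and is finite by \cite[Lemma~3.1]{TWB}. Each restart lowers $V^s$ by at least $\delta$, and $F$ is bounded below on $X$. Hence a final epoch exists. Convergence follows from Proposition~\ref{prop:length} and the continuity of $S_{\bar d}$.

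If $\bar d_i=1$, then $x_i^{\bar s,0}=0$, because $x^{\bar s,0}\in\mathcal G_\nu$. Any input of \eqref{padmm} with $x_i=0$ satisfies $|(x-\tau A^\top\xi)_i|\le\tau L_f\norm{A}<\tau\lambda/\nu$, and hence $\bar x_i=0$. The scheme forms only linear combinations of inputs and outputs, so this coordinate remains zero.

Suppose that $\bar x=\bar x^{\bar s,k}$ satisfies $d^{\bar x}\ne\bar d$. At each index where the two branches differ, we have $\bar d_i\in\{2,3\}$. There the $i$th term of $\Phi^{\bar d}(\bar x)$ exceeds that of $\Phi(Z_\nu(\bar x))$ by at least $1$, while $Z_\nu$ moves the coordinate by at most $\nu$. At all other indices, the terms agree and the coordinate is not moved. Consequently,
\[
 F(Z_\nu(\bar x))\le F_{\bar d}(\bar x)-(\lambda-\nu L_f\norm{A}).
\]
We have $d^{Z_\nu(\bar x)}=d^{\bar x}$, $F_{\bar d}(\bar x^{\bar s,k})\to\min_XF_{\bar d}\le V^{\bar s}$ and $\delta<\lambda-\nu L_f\norm{A}$. For large $k$, a restart would therefore be accepted, which is impossible in the final epoch. Thus $d^{\bar x^{\bar s,k}}=\bar d$ eventually, and $F_{\bar d}(x^*)=F(x^*)$ by continuity.
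\end{proof}

We can now state the main result. Define
\[
 \mathcal R_k:=\E_{\bar d}(w^{\bar s,k})+\bigl|F(\bar x^{\bar s,k})-F(x^*)\bigr|.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and run Algorithm~\ref{alg} with \textup{(FKM)} or \textup{(HR)}. Then $\{x^{\bar s,k}\}$ and $\{\bar x^{\bar s,k}\}$ converge to a lifted stationary point $x^*$ of \eqref{model}, which is a $\nu$-strong local minimizer of \eqref{l0}, and the following statements hold.
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{summable}
 \sum_{k=0}^\infty\sup_{j\ge k}\mathcal R_j<\infty.
\end{equation}
Moreover, with $R$ the $H$-distance from $w^{\bar s,0}$ to $\Fix T_{\bar d}$, each of the sums
\[
 \frac1{C_1}\sum_{k=0}^\infty\E_{\bar d}(w^{\bar s,k}),\qquad
 \sum_{k=0}^\infty\norm{w^{\bar s,k+1}-w^{\bar s,k}}_H,\qquad
 \sum_{k=0}^\infty\norm{\bar w^{\bar s,k+1}-\bar w^{\bar s,k}}_H
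\]
is at most $C_{\alpha,n+m}R$.
\item[(ii)] Suppose in addition that $T_{\bar d}$ satisfies \eqref{eb}. Then $\mathcal R_k=O(\phi_k)$ for \textup{(FKM)}. For \textup{(HR)}, $\mathcal R_k=O(k^{-1/(1-\gamma)})$ if $\gamma<1$, and $\mathcal R_k\to0$ R-linearly if $\gamma=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:known}(a) and~\ref{lem:branch}, $x^*$ is a lifted stationary point. Every such point is a $\nu$-strong local minimizer of \eqref{l0} by \cite[Proposition~2.7]{BC}. For large $k$, the functions $F$ and $F_{\bar d}$ agree at both $\bar x^{\bar s,k}$ and $x^*$. Since $\{\bar x^{\bar s,k}\}$ is bounded, Lemma~\ref{lem:known}(c) gives
\[
 \mathcal R_k\le C\norm{w^{\bar s,k}-T_{\bar d}w^{\bar s,k}}_H\qquad\text{for all large }k.
\]
Now \eqref{summable} follows from Proposition~\ref{prop:length}, and (ii) follows from Proposition~\ref{prop:eb}. The bounds on the three sums follow from Proposition~\ref{prop:length} and Lemma~\ref{lem:known}(b),(c).
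\end{proof}

\begin{remark}
A nonincreasing summable sequence is $o(k^{-1})$. Thus \eqref{summable} contains the fast KM rates of \cite[Theorem~3.1]{TWB} and implies $\sum_kk\mathcal R_k^2<\infty$. It also gives $\liminf_k(k\log k)\mathcal R_k=0$, which does not follow from these two properties.
\end{remark}

The error bound in part (ii) holds automatically for the usual nonsmooth losses.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, if $f$ is semialgebraic, then $\mathcal R_k=O(k^{-q})$ for some $q>1$. If $f$ is piecewise linear-quadratic, as are the $\ell_1$, hinge, quantile and Huber losses, then \eqref{eb} holds with $\gamma=1$. In that case $\mathcal R_k=O(k^{-\alpha/2})$ for \textup{(FKM)}, and $\mathcal R_k\to0$ R-linearly for \textup{(HR)}.
\end{corollary}

\begin{proof}
If $f$ is semialgebraic, then $\dist(w,\Fix T_{\bar d})$ and $\norm{w-T_{\bar d}w}$ are continuous semialgebraic functions of $w$ with the same zeros. On a compact ball around $w^*$, the \L{}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR} bounds a positive integer power of the first by a multiple of the second. This is \eqref{eb} for some $\gamma\in(0,1]$.

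The proximal mapping of a convex piecewise linear-quadratic function is piecewise affine \cite[Proposition~12.30]{RW}. In the second case, the graph of $(I-T_{\bar d})^{-1}$ is therefore a finite union of polyhedra. Such a set-valued mapping is locally upper Lipschitz at every point \cite[Proposition~1]{Robinson}. At the origin, this property gives \eqref{eb} with $\gamma=1$. In both cases, Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\section{Sharpness of the convergence rates}\label{sec:sharp}

In this section, we first show that \eqref{summable} cannot be improved for (FKM) with a general loss. We then determine the exact order of the KKT residual for (H), and for (FKM) under a linear error bound.

\subsection{General convex losses}

\begin{theorem}\label{thm:lower}
Let $n=1$, $m=2$ and $A=(1,1)^\top$. Fix $\alpha>2$ and any admissible $\sigma,\rho,\eta$. For every positive, nonincreasing and summable sequence $\{\varepsilon_k\}$, there are data $f,X,\lambda,\nu$ satisfying Assumptions~\ref{a1}--\ref{a3} and an initial point such that Algorithm~\ref{alg} with \textup{(FKM)} has $\bar s=0$ and
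\[
 \E_{\bar d}(w^{0,k})\ge\varepsilon_k,\qquad F(\bar x^{0,k})-F(x^*)\ge\varepsilon_k,\qquad k\ge0.
\]
\end{theorem}

\begin{proof}
We prescribe the outputs $\bar y$ in \eqref{padmm}, compute the resulting trajectory, and then construct a loss that produces it.

\emph{Step 1: a slowly varying majorant.} Fix $q\in(1,\beta)$ and put $\pi_k:=1-q/(k+\alpha)$. For an integer $K$ to be chosen later, let $t_k:=2\varepsilon_0$ for $k\le K$ and
\[
 t_{k+1}:=\pi_kt_k+2(1-\pi_k)\varepsilon_k,\qquad k\ge K.
\]
By induction, $t_k\ge2\varepsilon_k$ and $\pi_kt_k\le t_{k+1}\le t_k$ for all $k\ge0$. Also $t_k-t_{k+1}\le qt_k/(K+\alpha)$ for all $k\ge0$. For $k\ge K$,
\[
 (q-1)t_k=(k+\alpha-1)t_k-(k+\alpha)t_{k+1}+2q\varepsilon_k,
\]
and telescoping shows that $\sum_kt_k<\infty$.

\emph{Step 2: the trajectory.} Start from $x_0=t_0$ and $p_0=(-\sigma t_0,\sigma t_0)$. Generate $w_k=(x_k,p_k)$ by \eqref{fkm} with $\widehat w_{k+1}:=w_k+\rho(\bar w_k-w_k)$, where $\bar w_k=(\bar x_k,\bar p_k)$ and
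\[
 \bar y_k:=(2t_k,0),\quad \xi_k:=p_k+\sigma(Ax_k-\bar y_k),\quad
 \bar x_k:=x_k-\tau A^\top\xi_k,\quad \bar p_k:=p_k+\sigma(A\bar x_k-\bar y_k).
\]
The identities \eqref{rec} use only \eqref{fkm}, so they remain valid. For $y=(y_1,y_2)\in\R^2$, write $y^\pm:=(y_1\pm y_2)/2$. The recursion splits into one for $p_k^-$ and one for $z_k:=(x_k,p_k^+)$.

For the component $p^-$, we have $\xi_k^-=\bar p_k^-=p_k^--\sigma t_k$, so its residual is $r_k^-=\rho\sigma t_k$. Put $\kappa_1:=\beta/(\alpha-q)<1$. Since $(k\kappa_1+\beta)/(k+\alpha)=\kappa_1\pi_k$, induction in \eqref{rec} gives $0\le b_k^-\le\kappa_1\rho\sigma t_k$. As $p_{k+1}^--p_k^-=b_{k+1}^--r_k^-$, we obtain
\begin{equation}\label{drift}
 -\rho\sigma t_k\le p_{k+1}^--p_k^-\le-(1-\kappa_1)\rho\sigma t_k.
\end{equation}

For the component $z$, put $o_k:=(t_k,0)$. We have $\xi_k^+=p_k^++\sigma(x_k-t_k)$, $\bar x_k=x_k-2\tau\xi_k^+$ and $\bar p_k^+=p_k^++\sigma(\bar x_k-t_k)$. Hence
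\[
 \widehat z_{k+1}=Bz_k+(I-B)o_k,\qquad
 B:=(1-\rho)I+\rho\begin{pmatrix}1-2/\eta&-2/(\sigma\eta)\\ \sigma(1-2/\eta)&1-2/\eta\end{pmatrix}.
\]
Since $\eta>2$, both eigenvalues of $B$ have squared modulus $1-2\rho(2-\rho)/\eta<1$. Choose a norm $|\cdot|_*$ on $\R^2$ in which $B$ has operator norm $\kappa_2<1$. In the rest of this step, $b_k,c_k,v_k$ refer to the component $z$, and $C$ is independent of $K$ and of the number $\epsilon$ below.

Let $q':=1-q/\beta$ and $\epsilon\in(0,1)$. We claim that, if $K$ is large enough, then
\begin{equation}\label{track}
 |b_k|_*\le\epsilon t_k,\qquad |c_k|_*\le q'\epsilon t_k,\qquad k\ge0.
\end{equation}
For $k\le K$, we have $z_k=\widehat z_{k+1}=o_0$ and $b_k=c_k=0$. If \eqref{track} holds at some $k\ge K$, then \eqref{rec} gives
\[
 |b_{k+1}|_*\le\frac{k+\beta+\beta q'}{k+\alpha}\epsilon t_k=\pi_k\epsilon t_k\le\epsilon t_{k+1},\qquad
 |v_{k+1}|_*\le\Bigl(q'+\frac{\beta}{k+\alpha}\Bigr)\epsilon t_k.
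\]
Since $c_{k+1}=Bv_{k+1}+(I-B)(o_{k+1}-o_k)$, it follows that
\[
 |c_{k+1}|_*\le\Bigl(\kappa_2q'\epsilon+\frac{C}{K+\alpha}\Bigr)t_k\le q'\epsilon\pi_Kt_k\le q'\epsilon t_{k+1},
\]
where the middle inequality holds for large $K$ because $\kappa_2<1$. This proves \eqref{track}. As $(I-B)(z_k-o_k)=b_k-c_k$ and $I-B$ is invertible, we conclude that
\begin{equation}\label{small}
 |\xi_k^+|+|\bar x_k-t_k|\le C\epsilon t_k.
\end{equation}
The first component of $\xi_k$ is $\zeta_k:=\xi_k^++p_k^--\sigma t_k$. By \eqref{drift} and \eqref{small},
\[
 \zeta_{k+1}-\zeta_k\le\Bigl(-(1-\kappa_1)\rho\sigma+C\epsilon+\frac{\sigma q}{K+\alpha}\Bigr)t_k.
\]
Choose first $\epsilon$ small and then $K$ large. Then $\{\zeta_k\}$ is nonincreasing and $t_k/2\le\bar x_k\le2t_k$. Moreover, $\{\xi_k\}$ is bounded by \eqref{drift}, \eqref{small} and $\sum_kt_k<\infty$.

\emph{Step 3: the instance.} To account for Phase~I, put $t_{-1}:=t_0$, $\bar y_{-1}:=\bar y_0$, $\xi_{-1}:=p_0$ and $\zeta_{-1}:=-\sigma t_0$. Note that $\zeta_{-1}\ge\zeta_0=-2\sigma t_0$. Let $L:=\sup_{k\ge-1}\norm{\xi_k}$, and define
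\[
 \psi(t):=\sup\bigl(\{-L\}\cup\{\zeta_k:k\ge-1,\ 2t_k\le t\}\bigr),\qquad \varphi(t):=\int_0^t\psi(s)\,ds.
\]
The function $\varphi$ is convex and $L$-Lipschitz. Both $\{t_k\}$ and $\{\zeta_k\}$ are nonincreasing, so $\psi\le\zeta_k$ to the left of $2t_k$ and $\psi\ge\zeta_k$ to the right. Thus $\zeta_k\in\partial\varphi(2t_k)$. Take
\[
 f(y):=\varphi(y_1-2)+(L+1)|y_2-2|,\quad X:=[-2-2t_0,2+2t_0],\quad \nu:=1,\quad \lambda>\sqrt2\,L_f.
\]
Assumptions~\ref{a1}--\ref{a3} hold, and $\xi_k\in\partial f(\bar y_k+(2,2))$ for all $k\ge-1$. For the branch $d=2$, every point of $[0,2+2t_0]$ minimizes $g_d$, so $\prox_{\tau g_d}$ is the identity on this interval.

Run Algorithm~\ref{alg} from $x^0=2+t_0$ and $p^0=0$. The inclusion for $k=-1$ shows that Phase~I stops after one step with $w^{0,0}=(2+x_0,p_0)$. The inclusions for $k\ge0$ show by induction that $w^{0,k}=(2+x_k,p_k)$ and $\bar x^{0,k}=2+\bar x_k\in[2,2+2t_0]$. Hence the branch never changes, and $x^*=2$. Finally,
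\[
 \E_{\bar d}(w^{0,k})\ge\norm{A\bar x_k-\bar y_k}\ge\bar x_k,\qquad
 F(\bar x^{0,k})-F(x^*)=\varphi(\bar x_k)+(L+1)\bar x_k\ge\bar x_k,
\]
and $\bar x_k\ge t_k/2\ge\varepsilon_k$.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:main} and~\ref{thm:lower}, a positive nonincreasing sequence is a lower bound for the KKT residual of the fast KM variant on some instance if and only if it is summable. The same is true of the objective value gap. In particular, \eqref{summable} cannot be replaced by a bound $O(\omega_k)$ with one positive sequence $\omega_k=o(k^{-1})$ for all instances. To see this, choose increasing indices $i_j\ge1$ with $i_j\omega_{i_j}\le4^{-j}$, and put $\varepsilon_k:=\sum_{j:\,i_j\ge k}2^{-j}/i_j$. This sequence is nonincreasing and summable, and $\varepsilon_{i_j}/\omega_{i_j}\ge2^j$.
\end{remark}

\subsection{Exact order of the KKT residual}

\begin{proposition}\label{prop:exact}
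Suppose that $w^{\bar s,0}\notin\Fix T_{\bar d}$ and that $l_i<x_i^*<u_i$ whenever $x_i^*\ne0$. If the scheme is \textup{(H)}, or if it is \textup{(FKM)} and \eqref{eb} holds with $\gamma=1$, then
\[
 \E_{\bar d}(w^{\bar s,k})=\Theta(k^{-\alpha/2}).
\]
\end{proposition}

\begin{proof}
We use the notation of Lemma~\ref{lem:mono} for the final epoch, with the norm $\norm{\cdot}_H$. In both cases, $\norm{b_k}_H=O(k^{-\beta})$. For (H) this follows from $kb_k=w_0-w_k$, and for (FKM) from Proposition~\ref{prop:eb}. Lemmas~\ref{lem:known}(c) and~\ref{lem:mono} then give the upper bound.

By \eqref{G} and Lemma~\ref{lem:known}(b),
\[
 G_{k+1}\ge\frac{k}{k+\alpha}G_k+\varsigma\norm{r_{k+1}-r_k}_H^2.
\]
Since $r_0\ne0$ and $r_k\to0$, the last term is positive for some $k$. Hence $G_k\ge k^{-\alpha}/C$ for large $k$. On the other hand, $G_k=\ip{r_k}{b_k+c_k}_H\le2\norm{r_k}_H\norm{b_k}_H$. Therefore $\norm{r_k}_H\ge k^{-\beta}/C$ for large $k$.

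It remains to compare $\E_{\bar d}$ with $r_k$. Let $k$ be large, and apply \eqref{padmm} to $(x,p)=w^{\bar s,k}$. By Lemma~\ref{lem:branch}, $x-\bar x$ is supported on $\{i:\bar d_i\ne1\}$. For these $i$, we have $|x_i^*|\ge\nu$, and the $i$th term of $g_{\bar d}$ is constant near $\bar x_i$. Thus every $\zeta\in\partial g_{\bar d}(\bar x)$ is orthogonal to $x-\bar x$. Since $\tau^{-1}(x-\bar x)-A^\top\xi\in\partial g_{\bar d}(\bar x)$ and $\bar p=\xi-\sigma A(x-\bar x)$, every such $\zeta$ satisfies
\[
 \ip{\zeta+A^\top\bar p}{x-\bar x}=\tau^{-1}\norm{x-\bar x}^2-\sigma\norm{A(x-\bar x)}^2
 \ge\sigma(\eta-\norm{A}^2)\norm{x-\bar x}^2.
\]
Consequently,
\[
 \E_{\bar d}(w^{\bar s,k})\ge\sigma(\eta-\norm{A}^2)\norm{x-\bar x}+\sigma^{-1}\norm{p-\bar p}\ge\norm{r_k}_H/C,
\]
which gives the lower bound.
\end{proof}

Thus the exponent $\alpha/2$ in Corollary~\ref{cor} is exact. For (H), the KKT residual has exact order $k^{-1}$ on every instance covered by Proposition~\ref{prop:exact}, so Theorem~\ref{thm:main} fails for $\alpha=2$ without anchor resets.

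\section{Conclusion}\label{sec:concl}

We have shown that the fast KM variant of RA-pADMM has iterates of finite length, and that its KKT residual and objective value gap admit a nonincreasing summable majorant. No assumption beyond those of \cite{TWB} is needed, and every nonincreasing summable sequence occurs as a lower bound. The Halpern variant has the same guarantees once its anchor is reset. For piecewise linear-quadratic losses, the two variants converge at the rate $O(k^{-\alpha/2})$ and linearly, respectively. As in \cite{TWB}, the rates refer to the final epoch. Our constant $C_{\alpha,N}$ grows like $(4N+5)^{2N+4}$, and we have not determined its optimal dependence on the dimension.

\begin{thebibliography}{99}
\small

\bibitem{ADR} Aujol, J.-F., Dossal, C., Rondepierre, A.: Optimal convergence rates for Nesterov acceleration. SIAM J. Optim. \textbf{29} (2019)

\bibitem{BC} Bian, W., Chen, X.: A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty. SIAM J. Numer. Anal. \textbf{58} (2020)

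\bibitem{BTW} Bian, W., Tao, H., Wu, F.: A safeguarded accelerated proximal ADMM algorithm for solving structured cardinality penalized optimization problems. arXiv:2610.14559 (2026)

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)

\bibitem{BCF} Bo\c{t}, R.I., Chenchene, E., Fadili, J.M.: Fast Krasnoselskii--Mann method with overrelaxation and preconditioners. arXiv:2411.18574 (2024)

\bibitem{BN} Bo\c{t}, R.I., Nguyen, D.-K.: Fast Krasnosel'ski\u{\i}--Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. SIAM J. Numer. Anal. \textbf{61} (2023)

\bibitem{DDDL} Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. \textbf{25} (2015)

\bibitem{DDD} Daniilidis, A., Deville, R., Durand-Cartagena, E.: Metric and geometric relaxations of self-contracted curves. J. Optim. Theory Appl. \textbf{182} (2019)

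\bibitem{Halpern} Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. \textbf{73} (1967)

\bibitem{Lieder} Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. \textbf{15} (2021)

\bibitem{LCYW} Liu, B., Cao, J., Yin, W., Wen, Z.: Restarted reflected Halpern acceleration for augmented primal-dual methods. arXiv:2606.16552 (2026)

\bibitem{LY} Lu, H., Yang, J.: Restarted Halpern PDHG for linear programming. arXiv:2407.16144 (2024)

\bibitem{MP} Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata \textbf{38} (1991)

\bibitem{PR} Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: International Conference on Machine Learning (2022)

\bibitem{Robinson} Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study \textbf{14} (1981)

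\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)

\bibitem{Ryu} Ryu, E.K.: Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651 (2026)

\bibitem{SYZZ} Sun, D., Yuan, Y., Zhang, G., Zhao, X.: Accelerating preconditioned ADMM via degenerate proximal point mappings. SIAM J. Optim. \textbf{35} (2025)

\bibitem{TWB} Tao, H., Wu, F., Bian, W.: Restarted fixed-point acceleration of proximal ADMM for capped-$\ell_1$ penalized optimization. arXiv:2610.21444 (2026)

\bibitem{ZZZ} Zhang, S., Zhou, X., Zhang, J.: SAHM: Second-order accelerated Halpern-type method with $o(1/k)$ fixed-point residual rate. arXiv:2611.37074 (2026)

\end{thebibliography}
\end{document}
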